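# Weight-Shared Quantum Convolutional Neural Networks Can Avoid Barren Plateaus Without Low-Body Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Convolutional Neural Networks (QCNNs) with independent random gates avoid barren plateaus when the data have informative few-qubit marginals, and their restriction to such information makes them classically simulable on average. We show that this restriction disappears when the weights are shared. We study the one-dimensional qubit QCNN in which each layer repeats a single Haar-random two-qubit gate. For all large $n=2^L$ we construct two distributions on $n$ bits that agree on every set of at most $n^\alpha$ bits, yet give a gradient variance of at least $n^{-c}$ in every convolutional layer. With independent gates, the same data give variance $e^{-\Omega(n^\alpha)}$. We also prove that approximating the Heisenberg-evolved observable to mean-square error below $n^{-c}$, on all basis inputs, requires an operator subspace of dimension $n^{\Theta(\log n)}$. Polynomial dimension suffices for independent gates. Both results follow from a fault-tolerant circuit, programmed by its input, that fits inside the architecture. The constants $\alpha,c>0$ are absolute but not optimized, and the data are designed for the purpose.

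## I. Introduction

A quantum neural network can be trained from a random starting point only if its gradients are large enough to measure. Many architectures fail this test, because their gradients are exponentially small in the number $n$ of qubits. This is the barren plateau phenomenon [1].

The Quantum Convolutional Neural Network (QCNN) of Cong, Choi and Lukin [2] is a prominent exception. Pesah et al. [3] proved an inverse-polynomial lower bound on its gradient variance. Their theorem requires that the gates be independent, and that the data have a two-qubit marginal noticeably different from a multiple of the identity. Related bounds are known for other gate sets and tensor networks [4–6].

Later work showed that, for independent gates, some such condition on the data is unavoidable. Bermejo et al. [7] found that the contribution of a Pauli operator decays exponentially with its weight, or *bodyness*. Angrisani et al. [8] bounded the mean-square error of truncating at weight $k$ by $(2/3)^{k+1}$. The QCNN has thus become a standard example for the thesis that barren plateaus are avoided by staying in a polynomially large operator subspace [9,10].

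The original QCNN, however, repeats the same gate throughout a layer, and none of these theorems covers that case. Numerical studies indicate that sharing increases gradients [3,11], and Volkoff and Coles proved such an increase for certain other circuits [12]. There is also numerical evidence that low-weight truncation works for some circuits with correlated angles [8]. Hand-designed QCNNs are known to measure high-weight operators and to correct errors in their input [2,13], but those constructions use exact gates and say nothing about random initialization.

Here we prove that a randomly initialized weight-shared QCNN is confined neither to low-body observables nor to any fixed subspace of polynomial dimension. First, the inverse-polynomial bound of Ref. [3] can hold when the data have no informative marginal on up to $n^\alpha$ qubits. Second, the smallest subspace that approximates the network on all inputs, to a sufficiently small inverse-polynomial error, has dimension $n^{\Theta(\log n)}$.

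The underlying observation is that a shared network contains only $O(\log n)$ independent gates. It therefore falls within a *constant* distance per gate of any chosen circuit with inverse-polynomial probability. Whatever it can compute fault-tolerantly contributes to its variance. The difficulty is to obtain fault tolerance with qubit wires, no fresh ancillas, and one two-qubit gate per layer.

Section II defines the model, Sec. III states the results, and Sec. IV discusses their scope. All proofs are in the Appendices.

## II. Theoretical Framework

### A. The QCNN architecture

The input is an open chain of $n=2^L$ qubits. There are $L$ layers, numbered from the input. A layer applies two-qubit gates to the pairs $(2i,2i+1)$, and then to the pairs $(2i-1,2i)$. It then discards the odd qubits and renames qubit $2i$ as $i$. The last layer has a single gate and serves as the fully connected layer.

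We allow two kinds of pooling. Either the odd qubits are simply traced out, or $|0\rangle\langle0|\otimes U_0+|1\rangle\langle1|\otimes U_1$ is first applied to each pair $(2i-1,2i)$. All results hold for both kinds.

### B. Cost function

We measure $Z$ on the last qubit, and write $O(\boldsymbol\theta)$ for this observable evolved back to the input. For two classes $\rho_0,\rho_1$ we use the linear cost of Ref. [3],

$$C(\boldsymbol\theta)=\mathrm{Tr}[\sigma\,O(\boldsymbol\theta)],\qquad \sigma=\tfrac12(\rho_0-\rho_1).$$

A single measurement identifies a uniformly random class with probability $(1+C)/2$.

### C. Correlated and uncorrelated initialization

In the *uncorrelated* ensemble, all gates are independent and Haar random. In the *correlated* ensemble, each layer uses one Haar-random $W\in U(4)$ at every position of both sub-layers. If pooling unitaries are present, it also uses one Haar-random pair $U_0,U_1$. Different layers are independent.

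To define a partial derivative $\partial_\mu C$, we write a gate as $W=W_Be^{-i\theta_\mu H}W_A$. Here $H$ is a non-identity Pauli operator, and $W_A,W_B$ are independent and Haar random. In the correlated ensemble, $\theta_\mu$ moves all copies of $W$. By Haar invariance we may take $\theta_\mu=0$, and $\langle\partial_\mu C\rangle=0$. Hence $\mathrm{Var}[\partial_\mu C]=\langle(\partial_\mu C)^2\rangle$.

## III. Main results

### A. A programmable reference circuit

Our method adapts von Neumann's idea of restoring signals between noisy operations [14]. It combines algorithmic cooling [15] with the addition of signals by controlled rotations, as in quantum neurons [16].

Let $R(\phi)=e^{-i\phi Y}$. We use three real two-qubit gates:

- $\mathsf A(\phi)$ applies $R(\phi)$ to the right qubit if the left one is $1$.
- $\mathsf B(\phi)$ applies $R(\phi)$ to the left qubit if the right one is $1$.
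- $\mathsf S(\phi)$ fixes $|00\rangle$ and $|11\rangle$, and sends $|10\rangle\mapsto\cos\phi|10\rangle-\sin\phi|01\rangle$ and $|01\rangle\mapsto\sin\phi|10\rangle+\cos\phi|01\rangle$.

For small constants $t,\gamma>0$ and $y=\sin^2t$, put

$$W_1=\mathrm{SWAP}\cdot\mathsf A(t)\,\mathsf S(t),\qquad W_2=(Z\otimes\mathbb 1)\,\mathsf S(\gamma)\,\mathsf B(-y).$$

A *stage* consists of $K=7+2M$ layers with the gates

$$\underbrace{\mathbb 1,\ \mathbb 1,\ \mathrm{CZ}}_{\text{dephase}},\quad\underbrace{W_1,\ W_2,\ \mathbb 1,\ \mathbb 1}_{\text{cool}},\quad\underbrace{\mathsf A(\phi),\ \mathbb 1,\ \dots,\ \mathsf A(\phi),\ \mathbb 1}_{M\text{ rotation steps}},$$

where $\phi=\Omega(1+\xi)/M$. Here $M$ and $\Omega$ are constants, and $\xi$ is a small detuning.

Write $L-3=h+QK$ with $0\le h<K$. The *reference circuit* consists of $h$ identity layers, then $Q$ stages with detunings $\xi_1,\dots,\xi_Q$, and finally three layers with gates $\mathbb 1,\mathbb 1,\mathrm{SWAP}$.

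A circuit is *admissible* if all $|\xi_k|\le\delta$, the gate of each layer is its reference gate times a unitary error within $\delta$ of $\mathbb 1$, and any pooling unitaries are within $\delta$ of $\mathbb 1$. Distances are in operator norm. We write $E$ for the list of errors and pooling unitaries.

A *block of level $k$* is a diagonal state on the sites $[-2^{h+kK},2^{h+kK}]$ of an infinite line. Unspecified qubits are always maximally mixed. After $h+kK$ layers, a block $b$ affects only the sites $-1,0,1,2$ (Appendix 1). Let $\omega(b)$ be their state, and let $p(b)$ be the probability that site $0$ is $1$. We say that $b$ *carries* the bit $x$ if $|p(b)-x|\le0.01$.

One stage can evaluate several functions, depending on how its input is arranged. They have the form

$$s_w(\mathbf p,\xi)=\sin^2\Big[(1+\xi)\sum_{i=1}^m w_ip_i\Big].$$

We need four *programs*:

| Program | Weights $w$ |
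|---|---|
| zero | none, so $s_w=0$ |
| amplifier | $(\pi/2)$ |
| XOR | $(\pi/2,\pi/2)$ |
| sensor | $(122\pi/3)$ |

Let $o_0$ be the level-$0$ block with $\mathrm{diag}(1-\varepsilon/2,\varepsilon/2)$ at site $0$. For $k\ge1$, let $o_k$ be the level-$k$ block produced by the zero program below.

**Proposition 1.** *One can choose $t,\gamma,\Omega,M$ and $\varepsilon,\beta,\delta\in(0,10^{-4})$, independently of $n$, so that the following holds. Each program assembles blocks $b_1,\dots,b_m$ of level $k-1$ into a block $b$ of level $k$. This block is a tensor product, in a fixed layout, of at least one copy of each $b_i$, copies of $o_{k-1}$, and maximally mixed qubits. In every admissible circuit, with $p_i=p(b_i)$,*

$$|p(b)-s_w(\mathbf p,0)|\le10^{-3}.\tag{1}$$

*Now run the same program, possibly on other arguments, in a second admissible circuit with the same $E$ and with detunings $\boldsymbol\xi'$. Put $\Delta=\|\boldsymbol\xi'-\boldsymbol\xi\|_\infty$. For corresponding blocks, put $d=p'-p$ and $D=\beta\|\omega'-\omega\|_1$. Then*

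$$\big|d(b)-s_w(\mathbf p',\xi_k')+s_w(\mathbf p,\xi_k)\big|+D(b)\le10^{-3}\Big[\Delta+\sum_{i=1}^m\big(|d(b_i)|+D(b_i)\big)\Big].\tag{2}$$

Since $\sin^2(0.01\pi)<10^{-3}$, Eq. (1) shows that the amplifier preserves a carried bit. It also shows that XOR turns two carried bits into their sum modulo two. Errors therefore do not accumulate.

### B. Large gradients without low-body information

We split the class label into two random shares, split each share again, and continue for $Q$ levels. This is a secret-sharing construction, of the kind studied under the name of bounded indistinguishability [17].

**Theorem 1.** *There are constants $\alpha,c>0$ such that, for every sufficiently large $n=2^L$, there are diagonal states $\rho_0,\rho_1$ with the following properties.*

1. *Their marginals agree on every set of at most $n^\alpha$ qubits. Moreover, $|\mathrm{Tr}[\sigma P]|\le e^{-n^\alpha}$ for every Pauli operator $P$.*
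2. *A correlated random QCNN has $C\ge0.97$ with probability at least $n^{-c}$.*
3. *For a parameter $\theta_\mu$ as in Sec. II C, in any layer,*

$$\mathrm{Var}_{\rm corr}[\partial_\mu C]\ge n^{-c},\qquad \mathrm{Var}_{\rm uncorr}[\partial_\mu C]\le4e^{-2n^\alpha}.$$

The lower bound of Ref. [3] is exactly zero for these data. The advantage of correlated gates observed numerically there can thus be as large as a factor $e^{n^{\Omega(1)}}$.

**Corollary 1.** *Let $\widetilde O(\boldsymbol\theta)=\sum_Pa_P(\boldsymbol\theta)P$. Suppose that it contains only Pauli operators of weight at most $n^\alpha$, or that $\sum_P|a_P(\boldsymbol\theta)|\le e^{n^\alpha/2}$ for all $\boldsymbol\theta$. Then, for at least one of the two states $\rho$ in Theorem 1,*

$$\big\langle|\mathrm{Tr}[\rho(O-\widetilde O)]|^2\big\rangle_{\rm corr}\ge\tfrac12n^{-c}.$$

In particular, no truncation to $e^{n^\alpha/2}$ Pauli terms with coefficients bounded by one achieves a smaller error. This holds even if the terms are chosen with knowledge of the gates and the data.

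### C. The dimension of the effective subspace

Corollary 1 leaves open the possibility of a small subspace that is not spanned by Pauli operators. Our second theorem excludes it.

**Theorem 2.** *There are constants $\alpha,c>0$ such that the following holds for every sufficiently large $n=2^L$. Let $\mathcal B$ be a linear space of operators with $\dim\mathcal B\le n^{\alpha\log_2n}$. Let $\widetilde O(\boldsymbol\theta)\in\mathcal B$ be any measurable function of the gates. Then some computational basis state $|x\rangle$ satisfies*

$$\Big\langle\big|\langle x|O-\widetilde O|x\rangle\big|^2\Big\rangle_{\rm corr}\ge n^{-c}.$$

*Conversely, a space of dimension $n^{O(\log n)}$ contains $O(\boldsymbol\theta)$ for all correlated gates.*

The proof makes the network read its own parameters. A sensor turns a detuning into a probability, and amplification in the style of Valiant [18] compares that probability with a threshold stored in the input. The input can thereby select among functions of $\Omega(\log^2n)$ bits of information about the gates.

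For comparison, the Pauli-path method of Ref. [8] gives the following bound. It shows that Theorem 2 is an effect of weight sharing.

**Proposition 2.** *In the uncorrelated ensemble, for every $\zeta\in(0,1)$, there is a space $\mathcal B$ of dimension $(n/\zeta)^{O(1)}$ and an approximation $\widetilde O(\boldsymbol\theta)\in\mathcal B$ whose mean-square error is at most $\zeta$ on every input state.*

## IV. Discussion

With independent gates, large QCNN gradients come from a small space of low-body observables. With shared gates there is a second source, namely the fault-tolerant circuits that the architecture contains. Each occupies an inverse-polynomial fraction of the parameter space. Consequently, the average-case guarantees of Refs. [7,8] do not extend to weight-shared QCNNs at inverse-polynomial accuracy.

These results are asymptotic. Our construction gives a very small $\alpha$ and a very large $c$, and the lower bounds are obtained from an inverse-polynomial fraction of initializations. They do not show that a typical gradient is large or that training converges, and they do not exclude approximations with constant error. We also claim no quantum advantage, since the inputs are classical distributions.

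It would be interesting to determine the largest possible $\alpha$ in Theorem 1, and whether natural data exhibit the same effect. Another question is whether this architecture can protect quantum information, which could obstruct more general classical surrogates.

## Appendix 1: Preliminaries

### A. Light cones

Output $i$ of a layer depends only on the inputs $2i-2,\dots,2i+1$. An interval $[a,b]$ therefore influences only outputs in $[(a-1)/2,(b+2)/2]$. Iterating, after $j$ layers the interval $[-2^j,2^j]$ influences only the sites $-1,0,1,2$. All other sites stay maximally mixed, because the gates are unitary.

Suppose such blocks are centered at the points $8s\cdot2^j$. Their light cones share no gate, since otherwise they would share an output in every later layer. After $j$ layers, the state is thus the product of their states $\omega$ on the sites $8s+\{-1,0,1,2\}$.

On the finite chain we center a block $b$ of level $Q$ at qubit $n/2$. Its light cone avoids the ends of the chain, and after $L-3$ layers it occupies sites $3,\dots,6$ out of $8$. The last three reference layers move site $4$ to the output. They contain at most $18$ gates, including pooling. Hence every admissible circuit satisfies

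$$\big|\langle Z\rangle_{\rm out}-\big(1-2p(b)\big)\big|\le36\delta<0.01,\tag{3}$$

whatever the state of qubit $n$.

### B. Useful results

Let $v>0$ be the Haar measure of the set of errors allowed in one layer. For fixed detunings, the admissible circuits have correlated probability $v^L=n^{-O(1)}$.

**Lemma 1.** *Fix a degree, and finitely many nonempty open subsets of products of unitary groups. There is a constant $A$ with the following property. If $f(g_1,\dots,g_j)$ is a polynomial of at most that degree in the real coordinates of each $g_i$, and $\mathcal U_1,\dots,\mathcal U_j$ are among the given sets, then*

$$\sup|f|^2\le A^j\int_{\mathcal U_1\times\dots\times\mathcal U_j}|f|^2.$$

*The supremum is over the full groups, and the integral is with respect to Haar measure.*

*Proof.* The groups are connected, so a polynomial that vanishes on an open subset vanishes everywhere. For $j=1$, the claim is therefore the equivalence of two norms on a finite-dimensional space. For general $j$, apply this to one variable at a time. ∎

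## Appendix 2: Proof of Proposition 1

### A. Cooling

Consider a layer with gate $W_1$ followed by one with gate $W_2$. Both preserve the all-zero state, and output $0$ depends on the ten inputs $-6,\dots,3$. Let $|e_i\rangle$ be the string with a single $1$ at site $i$. Let $\kappa_i$ be the probability that output $0$ is $1$ on this input.

**Lemma 2.** *For suitable $t,\gamma>0$, the sum $\lambda=\sum_i\kappa_i$ lies in $(0,1)$.*

*Proof.* We propagate the operator $\sum_i|e_i\rangle\langle e_i|$. Only finitely many terms contribute.

*The first layer.* Put $G=\mathsf A(t)\mathsf S(t)$. Following the swaps, this layer applies $G$ to the original qubits $(2i,2i+1)$, and then to $(2i-2,2i+1)$. It keeps the left member of the latter pair as output $i$.

The gate $\mathsf S(t)$ commutes with $|10\rangle\langle10|+|01\rangle\langle01|$. The first application of $G$ therefore turns this operator into the sum of the projectors onto $|1,\psi\rangle$ and $|01\rangle$, where $|\psi\rangle=R(t)|0\rangle$. Both are product states. In the second application, each of their qubits meets a qubit in state $|0\rangle$.

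With $c_t=\cos t$ and $s_t=\sin t$, we have

$$\begin{aligned}
G|0,\psi\rangle&=c_t|00\rangle+s_tc_t|01\rangle+s_t^2c_t|10\rangle+s_t^3|11\rangle,\\
G|10\rangle&=-s_t|01\rangle+c_t^2|10\rangle+s_tc_t|11\rangle,\\
G|01\rangle&=c_t|01\rangle+s_tc_t|10\rangle+s_t^2|11\rangle.
\end{aligned}$$

Let $\varrho_1,\varrho_2,\varrho_3$ be the left marginals of these states. Their entries $\langle1|\varrho|1\rangle$ are $y^2$, $1-y$ and $y$. Also, $\langle1|\varrho_1|0\rangle=y+O(y^2)$ and $\langle1|\varrho_2|0\rangle=-y+O(y^2)$.

The output of the layer is the sum of all translates of

$$\mathcal E=\varrho_1\otimes\varrho_2+|0\rangle\langle0|\otimes\varrho_3,$$

with zeros on the other sites. This matrix is real and symmetric. Its entries not involving $00$ are

$$\begin{aligned}
\mathcal E_{01,01}&=1-y^2+O(y^3),&\mathcal E_{11,11}&=y^2+O(y^3),&\mathcal E_{10,10}&=O(y^3),\\
\mathcal E_{10,01}&=-y^2+O(y^3),&\mathcal E_{11,01}&=y+O(y^2),&\mathcal E_{11,10}&=O(y^3).
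\end{aligned}$$

*The second layer.* Let $\Pi$ be the projector $|1\rangle\langle1|_0$, evolved back through the gate on $(-1,0)$ and then the gates on $(-2,-1)$ and $(0,1)$. It annihilates the all-zero string. At $y=0$ it preserves Hamming weight, so its entries between different weights are $O(y)$.

At $y=0$, its restriction to weight one is $|u\rangle\langle u|$. Multiplying the three gates gives

$$(u_{-2},u_{-1},u_0,u_1)=(\sin^2\gamma,\ -\sin\gamma\cos\gamma,\ -\cos^2\gamma,\ -\sin\gamma\cos\gamma).$$

Thus $\sum_iu_{i-1}u_i=2\gamma+O(\gamma^3)$.

Let $|f_i\rangle$ be the state $\cos y|01\rangle+\sin y|11\rangle$ on $(i-1,i)$, with zeros elsewhere. Comparing its projector with $\mathcal E$, we obtain

$$\lambda=F(y,\gamma)-2y^2\sum_iu_{i-1}u_i+O(y^3),\qquad F=\sum_i\langle f_i|\Pi|f_i\rangle.\tag{4}$$

Conjugating by $Z$ on every qubit shows that $F$ is even in $y$. Also $F(0,\gamma)=\|u\|^2=1$. Hence $F=1+q(\gamma)y^2+O(y^4)$ for a smooth function $q$. We show that $q(0)=q'(0)=0$.

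At $\gamma=0$, only the gate $\mathsf B(-y)$ on $(0,1)$ can change the value of qubit $0$. This gate maps $|f_1\rangle$ to $|e_1\rangle$. After it acts, qubit $0$ is definitely $1$ for $i=0$, and definitely $0$ for $i\ne0,2$. For $i=2$, it is $1$ with probability $\sin^4y$. Thus $F(y,0)=1+\sin^4y$, and $q(0)=0$.

The derivative $\partial_\gamma F(y,0)$ is a linear combination of expectations of $|01\rangle\langle10|+|10\rangle\langle01|$ on $(0,1)$ and on $(-1,0)$. Each is taken just after the corresponding $\mathsf B$ gate. For $i\ne2$ these vanish, because qubit $0$ has a definite value. For $i=2$ they vanish because the strings that occur have their ones on intervals ending at site $2$, and so have distinct weights. Thus $q'(0)=0$.

Equation (4) now gives

$$\lambda=1-\big(4\gamma+O(\gamma^2)\big)y^2+O(y^3).$$

Choose $\gamma>0$ small, and then $t>0$ small. ∎

We fix these parameters. We also fix a *distinguished site* $i$ with $\kappa_i>0$, and write $\kappa$ for this probability. Finally, we fix $\Omega$ so that $\sum_iw_i\le\kappa\Omega$ for all four programs.

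### B. A stage without errors

**Dephasing.** Place the input blocks as in Appendix 1 A. The first two layers move their central qubits to the even sites, and leave the odd sites maximally mixed. The CZ layer then applies $Z^{r_{2s-1}+r_{2s+1}}$ to site $2s$, where the $r_i$ are independent uniform bits. These exponents are themselves independent and uniform. After three layers, each block $b$ has therefore become an independent classical bit with mean $p(b)$.

**Cooling.** Output $i$ of the next four layers depends on the cell of sites $16i-6,\dots,16i+3$. The cells are disjoint, so the outputs are independent. Write $p_0=p(o_{k-1})$.

A *type-$0$ cell* contains ten copies of $o_{k-1}$. Its output is $1$ with probability $\lambda p_0+O(p_0^2)$, and has $\langle X\rangle=O(p_0)$. For $i\ge1$, a *type-$i$ cell* has $b_i$ at the distinguished site and $o_{k-1}$ at the other nine. When $p_0=0$, its output is $1$ with probability $\kappa p_i$.

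**Rotation.** All states are real, so we describe a qubit by $z=\langle Z\rangle+\mathrm i\langle X\rangle$. Put $P(z)=(1-\mathrm{Re}\,z)/2$.

Output $i$ of a rotation step depends on the sites $4i-2,\dots,4i+1$. These sets are disjoint, so independence is preserved. Take the two outer qubits to be maximally mixed. Let the *control* $4i-1$ have state $z_c$, and let the *target* $4i$ have state $z$. The output is

$$\big(1-r+re^{2\mathrm i\phi}\big)\big(\mathrm{Re}\,z+\mathrm i\cos\phi\,\mathrm{Im}\,z\big)=z+2\mathrm i\phi P(z_c)z+O(\phi^2),\tag{5}$$

where $r=P\big((1+e^{2\mathrm i\phi})z_c/2\big)$. The remainder is $\phi^2$ times a smooth function.

We specify the layout recursively. After any number of steps, a qubit of type $i\in\{0,\dots,m\}$ is obtained from a target of type $i$ and a control of type $0$. The final output starts as the output of a type-$0$ cell, and is the target at every step. Its control has type $i\ge1$ during $\lfloor Mw_i/(\kappa\Omega)\rfloor$ consecutive steps, and type $0$ during the remaining steps.

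Every site $s$ used after dephasing has $|s|<16\cdot4^M=2^{K-3}$. The layout therefore fits inside a block of level $k$. Let $g_M(p_0,\mathbf p,\xi)$ be the probability that the final output is $1$.

**Lemma 3.** *As $M\to\infty$, the function $g_M$ converges in $C^1([0,1]^{m+1}\times[-1,1])$ to a smooth function $g$ with $g(0,\mathbf p,\xi)=s_w(\mathbf p,\xi)$. For the zero program, $g(p_0,\xi)=\lambda p_0+O(p_0^2)$.*

*Proof.* Up to a smooth error $O(M^{-2})$ per step, Eq. (5) is the Euler scheme on the time interval $[0,1]$ for

$$\dot z_i=2\mathrm i\Omega(1+\xi)P(z_0)z_i\quad(0\le i\le m),\qquad \dot z=2\mathrm i\Omega(1+\xi)P(z_{\iota})z.$$

Here the index $\iota$ equals $i\ge1$ on an interval of length $w_i/(\kappa\Omega)$, and equals $0$ otherwise. All iterates remain in the unit disc, and rounding the switching times costs $O(1/M)$. Grönwall's inequality gives uniform convergence.

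Differentiating the recursion with respect to the initial values or $\xi$ gives the Euler scheme for the differentiated equations, with errors of the same order. The first derivatives therefore converge uniformly as well. The initial values are polynomials in $p_0,\mathbf p$, so $g$ is smooth.

If $p_0=0$, then $z_0\equiv1$, and each $P(z_i)$ with $i\ge1$ stays equal to $\kappa p_i$. Hence $z(1)=\exp[2\mathrm i(1+\xi)\sum_iw_ip_i]$, which gives $g=s_w$.

For the zero program, the conserved modulus is $|z|=1-2\lambda p_0+O(p_0^2)$. By smoothness, $\mathrm{Im}\,z(1)=O(p_0)$. Thus $\mathrm{Re}\,z(1)=|z|+O(p_0^2)$, which proves the last claim. ∎

### C. Adding the errors

Let $\varepsilon$ be small and put $\eta=\varepsilon^2$. Choose $M$ so large that $g_M$ and its first derivatives are within $\eta/3$ of those of $g$, for all four programs.

The output state $\omega(b)$ is a smooth function of the input states $\omega$, the detuning, and the finitely many errors in the stage. Without errors, it depends on the inputs only through $p_0,\mathbf p$. Let $\Lambda$ be its Lipschitz constant in $(p_0,\mathbf p,\xi)$, and choose $\beta$ with $\beta\Lambda\le\eta/3$.

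By compactness, the errors change this function and its first derivatives by $O(\delta)$. Taking $\delta$ sufficiently small in terms of $M,\beta,\eta$, and writing $b_0=o_{k-1}$, we obtain

$$|p(b)-g|\le\eta,\qquad|d(b)-g'+g|+D(b)\le\eta\Big[\Delta+\sum_{i=0}^m\big(|d(b_i)|+D(b_i)\big)\Big].\tag{6}$$

Here $g$ and $g'$ denote the values of $g$ at the unprimed and primed arguments.

In the rest of the proof, implied constants depend only on the four limit functions $g$, and not on $M$ or $\varepsilon$. Since $h<K$, a small enough $\delta$ ensures $p(o_0)\le\varepsilon$. If $p(o_{k-1})\le\varepsilon$, then Eq. (6) gives $p(o_k)\le\lambda\varepsilon+O(\varepsilon^2)\le\varepsilon$. So this bound holds at every level.

For the zero program and $p_0\le\varepsilon$, we have $\partial_{p_0}g=\lambda+O(\varepsilon)$ and $\partial_\xi g=O(\varepsilon^2)$. The quantity $r_k=|d(o_k)|+D(o_k)$ therefore satisfies

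$$r_0=0,\qquad r_k\le\big(\lambda+O(\varepsilon)\big)r_{k-1}+O(\varepsilon^2)\Delta.$$

As $\lambda<1$, it follows that $r_k=O(\varepsilon^2)\Delta$, uniformly in $k$.

Finally, for $p_0\le\varepsilon$, the function $g(p_0,\cdot,\cdot)-s_w$ has $C^1$ norm $O(\varepsilon)$. Substituting these estimates in Eq. (6) gives Eqs. (1) and (2), with $O(\varepsilon+\delta)$ in place of $10^{-3}$. Choosing $\varepsilon$ small at the outset completes the proof. ∎

## Appendix 3: Proof of Theorem 1 and Corollary 1

### A. The data

Let $\mathsf{code}_0(x)$ hold the bit $x$ at site $0$, flipped with probability $\varepsilon/2$. Define

$$\mathsf{code}_k(x)=\frac12\sum_{a\in\{0,1\}}\mathrm{XOR}\big[\mathsf{code}_{k-1}(a),\mathsf{code}_{k-1}(a\oplus x)\big].$$

The state $\rho_x$ consists of $\mathsf{code}_Q(x)$ centered at qubit $n/2$, together with $|0\rangle$ on qubit $n$.

By Eq. (1), linearity and induction, $\mathsf{code}_k(x)$ carries $x$ in every admissible circuit. Equation (3) then gives $C\ge0.97$. Admissible circuits have probability at least $v^L$, which proves part 2.

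We claim that $\mathsf{code}_k(0)$ and $\mathsf{code}_k(1)$ agree on all Pauli operators of weight less than $2^k$. This is trivial for $k=0$. Let $\mathcal X_a$ and $\mathcal Y_a$ be the tensor powers of $\mathsf{code}_{k-1}(a)$ that fill the two arguments of XOR. Up to a common tensor factor,

$$\mathsf{code}_k(0)-\mathsf{code}_k(1)=\tfrac12(\mathcal X_0-\mathcal X_1)\otimes(\mathcal Y_0-\mathcal Y_1).$$

A Pauli operator that detects this difference must have weight at least $2^{k-1}$ on each factor. This proves the claim.

Each code state is a mixture of diagonal product states in which every qubit has $|\langle Z\rangle|\le1-\varepsilon$. Together with the claim, this gives $|\mathrm{Tr}[\sigma P]|\le(1-\varepsilon)^{2^Q}$ for all $P$. Since $2^Q=\Theta(n^{1/K})$, part 1 holds with $\alpha=1/(2K)$.

### B. Uncorrelated gates

Write $\partial_\mu O=\sum_Pq_PP$. The parameter occurs in one gate, so $\|\partial_\mu O\|\le2$ and $\sum_Pq_P^2\le4$.

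Every input qubit first meets an independent Haar-random gate. The distribution of $\partial_\mu O$ is therefore invariant under Pauli conjugation, and $\langle q_Pq_{P'}\rangle=0$ for $P\ne P'$. Hence

$$\mathrm{Var}_{\rm uncorr}[\partial_\mu C]=\sum_P\langle q_P^2\rangle\,\mathrm{Tr}[\sigma P]^2\le4e^{-2n^\alpha}.$$

### C. Correlated gates

Let $\mathcal U$ be the event that the first $L-3$ layers are admissible with zero detunings. After those layers, the code and the last qubit are in a product state. Define

$$a=p(\mathsf{code}_Q(1))-p(\mathsf{code}_Q(0)),\qquad f=\langle Z_8\rangle.$$

On $\mathcal U$ we have $a\ge0.98$.

Suppose first that $\theta_\mu$ belongs to one of the first $L-3$ layers. With trivial pooling unitaries, the final gates $(\mathbb 1,\mathbb 1,\mathrm{SWAP})$ give $C=a$. The final gates $(\mathbb 1,\mathbb 1,\mathrm{CNOT})$ give $C=af$. Since $|f|\le1$,

$$|a\,\partial_\mu f|\le|\partial_\mu(af)|+|\partial_\mu a|.$$

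One of these two choices thus has $|\partial_\mu C|\ge|a\,\partial_\mu f|/2$. Moreover, $\partial_\mu C$ has bounded degree in the gates of the last three layers. Applying Lemma 1 to those layers gives

$$\mathrm{Var}_{\rm corr}[\partial_\mu C]\ge\frac{1}{5A^3}\int_{\mathcal U}(\partial_\mu f)^2.$$

The last qubit of the chain meets one copy of $W$ in each of the first $L-3$ layers, and its partner is maximally mixed. So $\partial_\mu f$ has bounded degree in the gates of *each* layer.

Choose $W_BHW_B^\dagger=\mathbb 1\otimes Y$ and $W_BW_A=\mathbb 1\otimes R(\pi/4)$, with all other gates trivial. Then $f=\cos(\pi/2+2\theta_\mu)$, so $\sup|\partial_\mu f|\ge2$. The event $\mathcal U$ is a product over layers, and only finitely many reference gates occur. Lemma 1 now gives

$$\mathrm{Var}_{\rm corr}[\partial_\mu C]\ge\tfrac45A^{-L}=n^{-O(1)}.$$

If $\theta_\mu$ belongs to one of the last three layers, choose its gate to be $\mathbb 1\otimes R(\pi/4+\theta_\mu)$ times the reference gate. With the other two layers at their reference values, $|\partial_\mu C|=2|a|$. Lemma 1 then gives a variance of at least $A^{-3}v^L$. This proves part 3. ∎

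### D. Proof of Corollary 1

Under either hypothesis, part 1 gives $|\mathrm{Tr}[\sigma\widetilde O]|\le e^{-n^\alpha/2}$. By part 2, $|\mathrm{Tr}[\sigma(O-\widetilde O)]|^2\ge1/2$ with probability at least $n^{-c}$. This squared error is at most the average of the squared errors for $\rho_0$ and $\rho_1$. ∎

## Appendix 4: Proof of Theorem 2

The operator $O(\boldsymbol\theta)$ is a polynomial in at most $48L$ real gate coordinates, of degree at most $2n$ in each. Its coefficients span a space of dimension at most $(2n+1)^{48L}$. This proves the upper bound.

For the lower bound, put

$$T=\lfloor Q/3\rfloor,\qquad N=\lfloor1.1^T\rfloor,\qquad r=1.2^{-T}.$$

We assume that $T$ is large, and set $\xi_k=0$ for $k>T$.

### A. Thresholds

For $j\le T$, let $\mathsf{sens}_j$ be the level-$j$ sensor applied to a maximally mixed block. That argument has $p=1/2$ and $d=D=0$ exactly. The function $\sin^2[61\pi(1+\xi)/3]$ equals $3/4$ at $\xi=0$, and has derivative at least $51$ for $|\xi|\le10^{-4}$. Proposition 1 therefore gives

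$$|p(\mathsf{sens}_j)-\tfrac34|\le10^{-3},\qquad|d(\mathsf{sens}_j)|\ge51|\xi_j'-\xi_j|-10^{-3}\Delta.\tag{7}$$

It also shows that $D(\mathsf{sens}_j)$, $D(o_j)$ and $|d(o_j)|$ are at most $10^{-3}\Delta$.

For $\tau\in[0,1]$, form the block $\tau\,\mathsf{sens}_j+(1-\tau)o_j$ and apply the amplifier $T$ times. Call this the *$(j,\tau)$ chain*, and denote its successive probabilities by $p_j,\dots,p_{j+T}$. By Eq. (1),

$$|p_{k+1}-\sin^2(\pi p_k/2)|\le10^{-3}.$$

This recursion preserves $[0,0.45]$ and $[0.55,1]$. Starting from $p\ge0.6$, it gives the successive lower bounds $0.65,\ 0.72,\ 0.81,\ 0.91,\ 0.97,\ 0.99$. A symmetric statement holds for $p\le0.4$. A chain that leaves $[0.4,0.6]$ therefore carries the corresponding bit from six stages later onward.

The final probability is continuous in $\tau$. It is below $1/2$ at $\tau=0$ and above $1/2$ at $\tau=1$. Let $\tau_j^*=\tau_j^*(E,\boldsymbol\xi)$ be the smallest $\tau$ at which it equals $1/2$. This function is lower semicontinuous, and hence measurable.

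The whole $(j,\tau_j^*)$ chain lies in $[0.45,0.55]$. Since $|p_j-3\tau/4|\le10^{-3}$, we also have $\tau_j^*\in[0.59,0.74]$.

**Lemma 4.** *For admissible circuits, the following statements hold.*

*(a) If $|\tau-\tau_j^*|\ge r$, the last block of the $(j,\tau)$ chain carries $1$ when $\tau>\tau_j^*$, and $0$ otherwise.*

*(b) If $\Delta=\|\boldsymbol\xi'-\boldsymbol\xi\|_\infty\ge r$, then $\|\boldsymbol\tau^*(E,\boldsymbol\xi')-\boldsymbol\tau^*(E,\boldsymbol\xi)\|_\infty>\Delta$.*

*Proof.* Compare the chain with $\tau=\tau_j^*(E,\boldsymbol\xi)$ to a $(j,\tau')$ chain in the circuit $(E,\boldsymbol\xi')$. Let $d_k,D_k$ be the differences at level $k$. Suppose that

$$|d_j|\ge\max\{20\Delta,\ D_j,\ r/2\}.\tag{8}$$

We claim that the primed chain ends by carrying $1$ if $d_j>0$, and $0$ if $d_j<0$.

On $[0.4,0.6]$, the amplifier satisfies $\partial_ps_w\ge1.49$ and $|\partial_\xi s_w|\le1$. Suppose that $p_k'$ lies in this interval and that $|d_k|\ge\max\{20\Delta,D_k\}$. Equation (2) gives

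$$\mathrm{sgn}(d_k)\,d_{k+1}\ge1.49|d_k|-\Delta-10^{-3}(\Delta+2|d_k|)\ge1.4|d_k|.$$

It also gives $D_{k+1}\le10^{-3}(\Delta+2|d_k|)\le|d_{k+1}|$, so the argument can be repeated. Since $1.4^{T-6}r/2>1$, the primed chain leaves $[0.4,0.6]$ within $T-6$ stages. The unprimed chain stays in $[0.45,0.55]$, so the exit is on the side given by the sign of $d_j$. The claim follows.

At the first level of the chain,

$$d_j=(\tau'-\tau)\big[p'(\mathsf{sens}_j)-p'(o_j)\big]+\tau\,d(\mathsf{sens}_j)+(1-\tau)\,d(o_j).$$

The bracket lies in $[0.7,0.8]$. Also, $D_j\le2\beta|\tau'-\tau|+10^{-3}\Delta$.

For (a), take $\boldsymbol\xi'=\boldsymbol\xi$. Then $|d_j|\ge0.7|\tau'-\tau|$, and Eq. (8) holds whenever $|\tau'-\tau|\ge r$.

For (b), choose $j$ with $|\xi_j'-\xi_j|=\Delta$, and put $\tau'=\tau_j^*(E,\boldsymbol\xi')$. If $|\tau'-\tau|\le\Delta$, then Eq. (7) gives

$$|d_j|\ge0.59\cdot50\Delta-\Delta\ge20\Delta.$$

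So Eq. (8) holds, and the primed chain ends by carrying a bit. This contradicts its final probability being $1/2$. ∎

### B. A family of nearly orthogonal landscapes

Let $\nu$ be the following distribution on $(E,\boldsymbol\xi)$. The errors are independent and Haar random, conditioned on admissibility. The detunings $\xi_1,\dots,\xi_T$ are independent and uniform on $[-\delta,\delta]$.

For fixed detunings, the resulting gates have density at most $v^{-L}$ with respect to the correlated ensemble. Thus every function $f$ of the gates satisfies

$$\langle|f|^2\rangle_{\rm corr}\ge v^L\|f\|_{L^2(\nu)}^2.\tag{9}$$

Fix $E$ and a cube of side $1/N\ge r$ in $\mathbb R^T$. By Lemma 4(b), the detunings for which $\boldsymbol\tau^*$ lies in this cube have diameter at most $1/N$ in the maximum norm. Hence

$$\nu(\boldsymbol\tau^*\in\text{the cube})\le(2\delta N)^{-T}.\tag{10}$$

Choose thresholds $\tau_{ji}$, for $j\le T$ and $i\le N$, independently and uniformly from $[0,1]$. Extend each $(j,\tau_{ji})$ chain to level $2T$ with further amplifiers. Combine the results in a complete binary tree of XOR programs of depth $Q-2T$. There are at least $2^T\ge TN$ leaves, and we fill the unused ones with $o_{2T}$.

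Center the resulting block at qubit $n/2$, and call this diagonal state $\rho_{\boldsymbol\tau}$. Define

$$f_{\boldsymbol\tau}=\mathrm{Tr}[\rho_{\boldsymbol\tau}O],\qquad\chi_{\boldsymbol\tau}=\prod_{j,i}\mathrm{sgn}(\tau_j^*-\tau_{ji}).$$

By Lemma 4(a) and Eq. (3), $|f_{\boldsymbol\tau}-\chi_{\boldsymbol\tau}|\le0.03$ unless some $\tau_{ji}$ is within $r$ of $\tau_j^*$. That event has probability at most $2TNr$. For large $T$,

$$\mathbb E_{\boldsymbol\tau}\|f_{\boldsymbol\tau}-\chi_{\boldsymbol\tau}\|_{L^2(\nu)}^2\le0.03^2+8TNr\le0.01.\tag{11}$$

For two points $\vartheta=(E,\boldsymbol\xi)$ and $\vartheta'=(E',\boldsymbol\xi')$, independence of the thresholds gives

$$\mathcal K(\vartheta,\vartheta'):=\mathbb E_{\boldsymbol\tau}[\chi_{\boldsymbol\tau}(\vartheta)\chi_{\boldsymbol\tau}(\vartheta')]=\prod_{j=1}^T\big(1-2|\tau_j^*(\vartheta)-\tau_j^*(\vartheta')|\big)^N.$$

This kernel is symmetric and nonnegative. It is at most $\exp(-2N\|\boldsymbol\tau^*(\vartheta)-\boldsymbol\tau^*(\vartheta')\|_1)$.

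Tile $\mathbb R^T$ by cubes of side $1/N$, with a vertex at $\boldsymbol\tau^*(\vartheta)$. Equation (10) gives

$$\int\mathcal K(\vartheta,\vartheta')\,d\nu(\vartheta')\le\Big(\frac{2\sum_{m\ge0}e^{-2m}}{2\delta N}\Big)^T\le\Big(\frac2{\delta N}\Big)^T=:B.$$

By the Schur test, the integral operator $\mathcal K$ has norm at most $B$. Since $T=\Theta(L)$ and $\delta$ is constant, $B=2^{-\Theta(L^2)}$.

### C. The dimension bound

Choose $\alpha$ so that $Bn^{\alpha\log_2n}\le1/2$ for large $n$. We may assume that each function $\langle x|\widetilde O|x\rangle$ belongs to $L^2(\nu)$, since otherwise Eq. (9) gives infinite error. These functions span a space $\mathcal V$ of dimension at most $\dim\mathcal B$.

Let $\{\varphi_a\}$ be an orthonormal basis of $\mathcal V$. Since $\|\chi_{\boldsymbol\tau}\|=1$ almost surely,

$$\mathbb E_{\boldsymbol\tau}\,\mathrm{dist}(\chi_{\boldsymbol\tau},\mathcal V)^2=1-\sum_a\langle\varphi_a,\mathcal K\varphi_a\rangle\ge1-B\dim\mathcal V\ge\frac12.$$

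Equation (11) and the triangle inequality give

$$\mathbb E_{\boldsymbol\tau}\,\mathrm{dist}(f_{\boldsymbol\tau},\mathcal V)^2\ge\big(2^{-1/2}-0.1\big)^2>\frac14.$$

The function $\mathrm{Tr}[\rho_{\boldsymbol\tau}\widetilde O]$ belongs to $\mathcal V$. By Eq. (9), some $\rho_{\boldsymbol\tau}$ therefore has mean-square error at least $v^L/4=n^{-O(1)}$. This state is a mixture of basis states, so by convexity one of them has at least the same error. ∎

## Appendix 5: Proof of Proposition 2

Absorb any pooling unitaries into the preceding Haar-random gates. Following Ref. [8], expand $O=\sum_\Gamma\Phi_\Gamma P_\Gamma$ over Pauli paths. A path labels every wire by a Pauli operator, with $Z$ at the output and $\mathbb 1$ on discarded wires. The operator $P_\Gamma$ is its input label, and $\Phi_\Gamma$ is the product of the transition amplitudes of its gates.

Distinct paths have uncorrelated amplitudes. Indeed, on a wire where they differ, insert a Pauli operator that anticommutes with exactly one of the two labels. This reverses the sign of $\Phi_\Gamma\Phi_{\Gamma'}$, and can be absorbed into the next Haar-random gate.

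Moreover, $\langle\Phi_\Gamma^2\rangle$ is the probability of $\Gamma$ in a backward random process. In this process, each gate with a non-identity output label chooses one of the $15$ non-identity input labels uniformly.

Let $m_j$ be the weight after layer $j$, with $m_0$ the input weight. Put $|\Gamma|=m_1+\dots+m_L$, and let $\widetilde O$ retain the paths with $|\Gamma|\le k$. Such a path has at most $3k$ active gates, and so has probability at least $15^{-3k}$. There are therefore at most $15^{3k}$ retained paths.

Given all supports, the non-identity input labels are uniform. The sum of $\mathrm{Tr}[\rho P]^2$ over the Pauli operators on $m_0$ qubits is at most $2^{m_0}$. The mean-square error is thus at most

$$\mathbb E_\Gamma\big[(2/3)^{m_0}\,\mathbf 1_{|\Gamma|>k}\big].$$

Each non-identity output $i$ of layer $j$ independently gives a non-identity label on wire $2i$, between the sub-layers, with probability $4/5$. Apart from the last wire of the chain, these wires come from distinct gates of the first sub-layer. Each such gate then has input weight one or two, with probabilities $2/5$ and $3/5$.

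Ignoring all other contributions to the weight, and allowing a factor $2$ for the last wire, we find

$$\mathbb E\big[(2/3)^{m_{j-1}}\,\big|\,\text{later layers}\big]\le2\Big(\frac15+\frac45\cdot\frac8{15}\Big)^{m_j}=2\Big(\frac23\cdot\frac{47}{50}\Big)^{m_j}.$$

Iterating gives $\mathbb E_\Gamma[(2/3)^{m_0}(50/47)^{|\Gamma|}]\le2^L=n$. The error is therefore at most $n(47/50)^k$. Taking $k=O(\log(n/\zeta))$ proves the proposition. ∎
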